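# A Head-Count Threshold for How Context Steers One-Layer Transformers on a Topic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2025) prove that context steers the topic predicted by a one-layer Transformer pre-trained on a topic model. Their network has one head with frozen attention, and they leave trained attention open. We study how far the effect extends when every weight is trained on the population loss, without positional encoding. Each document has $N$ visible tokens and uses $\tau$ of $T\ge2\tau$ topics, with $\tau$ and $N/\tau$ large. Our main result is a lower bound: with $k=o(\tau/\log\tau)$ heads, no choice of weights improves the excess topic loss of uniform attention by a constant factor. It holds for all embedding dimensions, weight sizes and precisions. Conversely, with $k\gg\tau\log(N/\tau)$ heads, a network achieves a vanishing fraction of that loss. For weak contexts, which shift a topic frequency by boundedly many standard deviations, it follows that every near-optimal network keeps the full effect of context in the first regime and loses it in the second. We also give near-optimal networks with $T+1$ heads that reverse the conclusion of Song et al. on their own prompts.

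## 1 Introduction

A pre-trained model performs in-context learning (ICL) when examples in its prompt change its prediction in a useful way. Song et al. (2025, Claim 1) exhibit this in a topic model. A pre-training document gives equal weight to a few topics, and the prompt over-represents one of them. A one-layer Transformer with uniform attention within documents learns to output empirical topic frequencies, so it ranks that topic first. Their limitations section leaves the training of the key and query matrices to future work.

There is a reason to doubt that the effect survives. During pre-training, every difference between the frequencies of a document's topics is sampling noise. A better network would remove this noise, and the context signal would go with it. The question is therefore how many heads an attention layer needs to denoise a vector of topic frequencies. Two lines of work are relevant.

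The first line studies what pre-training selects. Li et al. (2023) introduced the analysis that Song et al. adapt, optimizing the value and attention matrices of one head in separate stages. Raventós et al. (2023) and Wurgaft et al. (2025) describe transitions between a predictor specialized to the training tasks and a general one. Cagnetta and Christensen (2026) relate such a transition in a topic model to the size of the corpus. Shi et al. (2024) explain differences between small and large models through the rank of attention. The idea that ICL can depend on a failure to specialize comes from this literature. We prove a threshold for it in the number of heads.

The second line proves lower bounds on heads. Some bounds depend on precision, rank or weight size (Sanford et al., 2023; Amsel et al., 2024; Yu et al., 2025). Others avoid these restrictions by using the algebraic form of attention on Boolean functions such as parity (Hsu, 2026; Rajaraman et al., 2026). Boix-Adsera (2025) gives an average-case bound for experts with finitely many hard gating patterns. In our problem one head already has error of order $1/N$, so we need the leading constant of an average-case error. We must also handle a continuum of gates and arbitrarily large cancellations between heads.

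**Our Contribution:**

**(1)** We prove that $k$ heads reduce the excess topic loss of uniform attention by a fraction at most $O(k\log\tau/\tau+(\tau/N)^{1/4})$. This holds even if an oracle chooses the softmax normalizers for each document (Theorem 1).

**(2)** We construct networks showing that the scale $k\approx\tau$ is correct up to factors $\log\tau$ and $\log(N/\tau)$, for every $T\ge2\tau$ (Theorem 2).

**(3)** We deduce a threshold for the response of all near-optimal networks to weak contexts (Theorem 3). Two examples show that Claim 1 of Song et al. can be reversed with many heads, and that the restriction to weak contexts cannot simply be dropped.

## 2 The Framework: Data, Networks and Context

### 2.1 Data generation

We use the modified LDA model of Song et al. A word is a pair $(t,c)$ of a topic $t\in[T]$ and a class $c\in[K]$. Fix $K\ge2$ and $Q\in(1/K,1)$. The positive constants $C,c_0$ depend only on $K$ and $Q$ and may change from line to line.

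A document draws a uniform set $S\subset[T]$ of size $\tau$ and a uniform class $c^*$. The topics of its tokens are independent and uniform on $S$. The first token has class $c^*$. The other classes are independent with law $q$, where $q_{c^*}=Q$ and $q_c=(1-Q)/(K-1)$ otherwise.

We hold the mask pattern fixed, with $N$ visible tokens and at least one masked token.

**Assumption 1.** Throughout, $2\le\tau\le T/2$ and $\mu:=N/\tau\ge2$.

Let $n=(n_{tc})$ be the counts of the visible words. Define the empirical and true topic frequencies by
$$x_t=\frac1N\sum_c n_{tc},\qquad u=\frac{\mathbf 1_S}{\tau}.$$

### 2.2 Multi-head prediction and training objective

As in Song et al., tokens have a two-hot encoding of topic and class, and there is no positional encoding. All masked positions issue the same query. The topic output of $k$ heads is therefore
$$F=\sum_{h=1}^k\frac{\sum_w n_w\,a_h(w)\,v_h(w)}{\sum_w n_w\,a_h(w)}\in\mathbb R^T.\tag{1}$$
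Here $w$ ranges over the words and the mask token, $a_h(w)>0$ is an exponentiated score, and $v_h(w)\in\mathbb R^T$ is a value. Under the two-hot encoding, $\log a_h$ and $v_h$ are arbitrary additive functions of topic and class, and are free on the mask token.

Let $\mathcal F_k$ consist of these networks and their pointwise limits. It is closed under scaling, and $\mathcal F_k+\mathcal F_l\subset\mathcal F_{k+l}$.

The squared loss on the topic of a masked token is $1-1/\tau+R(F)$, where
$$R(F)=\mathbb E\|F-u\|^2$$
is the *excess loss*. Uniform attention over the visible tokens gives $x\in\mathcal F_1$. When $N=\infty$, this agrees on pre-training documents with the predictor of Song et al. Put
$$R_0=R(x)=\frac{1-1/\tau}{N},\qquad \rho(F)=\frac{R(F)}{R_0},\qquad \rho_k^*=\inf_{F\in\mathcal F_k}\rho(F)\le1 .$$
We call $F\in\mathcal F_k$ **$\eta$-optimal** if $\rho(F)\le\rho_k^*+\eta$. For any $\eta>0$, this includes the global minimizers of $R$ with sufficiently small weight decay.

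### 2.3 Measuring the effect of context

Let the target topic $t^*$ be uniform in $S$. Under the prompt law $P_\beta$, each token has topic $t^*$ with probability $\beta$ and otherwise has a uniform topic in $S$. The length, classes and masks are as in pre-training, so $P_0$ is the pre-training law. The expected topic frequencies $(1-\beta)u+\beta e_{t^*}$ have the same form as in the stacked prompts of Song et al.

The **context gain** is
$$g_\beta(F)=\frac{\mathbb E_\beta F_{t^*}-\mathbb E_0F_{t^*}}{\beta(1-1/\tau)},\qquad g_0(F)=\lim_{\beta\to0}g_\beta(F).$$
Uniform attention has gain $1$, and a predictor that ignores context has gain $0$.

Set $\theta=N\beta^2(\tau-1)$. The context shifts $x_{t^*}$ by exactly $\sqrt\theta$ pre-training standard deviations. We call it **weak** when $\theta$ is bounded. This is the scale at which context starts to decide comparisons between topics.

## 3 Pre-training: How Many Heads Improve on Uniform Attention

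Write
$$\delta_k=\frac{k\log\tau}{\tau}+\mu^{-1/4}.$$

**Theorem 1 (Lower bound).** *For all $k\ge1$ and all linear maps $V_1,\dots,V_k:\mathbb R^{TK}\to\mathbb R^T$,*
$$\mathbb E\min_{\lambda\in\mathbb R^k}\Big\|u-\sum_{h=1}^k\lambda_hV_hn\Big\|^2\ \ge\ \frac{1-C\delta_k}{N}.$$
*In particular, $\rho_k^*\ge1-C\delta_k$.*

**Remark 1.** The minimum is inside the expectation, so $\lambda$ may depend on the document and on $S$. The theorem therefore covers arbitrary token embeddings and arbitrary scalar gates on the heads. It also covers residual connections and a feed-forward block with one hidden layer of width $w$, with $k$ replaced by $k+w+1$. Indeed, each hidden unit contributes a scalar times a fixed vector, and a fixed vector is linear in $n$ because $\sum n_{tc}=N$.

**Theorem 2 (Constructions).** *Let $J=\min\{\tau,\lceil\log\mu\rceil\}$.*

*(a) For every $k\ge1$, $\ \rho_k^*\le C\,(\tau J/k+\mu^{-1/2})$.*

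*(b) For $2\le k\le T+1$, $\ \rho_k^*\le1-(k-1)/T+2\mu e^{-\mu}$.*

**Remark 2.** Part (a) does not depend on the vocabulary size. It groups topics into buckets and uses the fact that $\tau$ times the true mass of a bucket is an integer. Part (b) shows that the term $k\log\tau/\tau$ in Theorem 1 is optimal up to the logarithm when $T=O(\tau)$ and $N\to\infty$.

## 4 Quantifying the Effect of Context

Let $\Gamma=\sqrt{(e^\theta-1)/\theta}$, with $\Gamma=1$ when $\beta=0$.

**Theorem 3.** *Every $\eta$-optimal $F\in\mathcal F_k$ satisfies the following, for all $\beta\in[0,1]$.*

*(a) $|g_\beta(F)-1|\le\Gamma\sqrt{2\eta+C\delta_k}$.*

*(b) $|g_\beta(F)|\le\Gamma\sqrt{\rho_k^*+\eta}$.*

*(c) If $2\le k\le T+1$, then*
$$\frac{k-1}{2T}-\mu e^{-\mu}-\frac\eta2\ \le\ 1-g_0(F)\ \le\ C\delta_k+\frac\eta2 .$$

Combining this with Theorem 2 gives the threshold.

**Corollary 1.** *Let $\tau\to\infty$, $N/\tau\to\infty$ and $\eta\to0$, with $\theta$ bounded. Uniformly over $\eta$-optimal networks,*
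$$g_\beta(F)\to\begin{cases}1&\text{if } k=o(\tau/\log\tau),\\[2pt] 0&\text{if } k/(\tau\log(N/\tau))\to\infty\ \text{ or }\ k>T.\end{cases}$$

With many heads, the failure extends to the original prompts and to the ranking of topics.

**Proposition 1 (Reversal).** *There is $F\in\mathcal F_{T+1}$ with $\rho(F)\le18\mu e^{-\mu}$ that has the following property. On any prompt, of any length, whose visible topics are exactly $S$, it ranks the topics of $S$ in the reverse order of their frequencies.*

On the stacked prompts of Song et al., with long sequences sharing the topic set $S$, this network ranks $t^*$ last in $S$. The same holds if their positive position weights multiply the attention weights.

With few heads, near-optimality does not determine the response to a strong context.

**Proposition 2 (Strong contexts).** *Fix $\beta\in(0,1)$, $a\in\mathbb R$ and an integer $r\ge2$. Let $T$ be even, $\tau\to\infty$, $\mu\to\infty$ and $N\le\tau^r$. There are $o(1)$-optimal networks $F\in\mathcal F_{2r+1}$ with $g_\beta(F)\to a$.*

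**Remark 3.** Song et al. also train the class output. Suppose $k>3K$ and $F$ is within $\eta R_0$ of the optimum for the joint topic and class loss. Then Theorem 3(a) and (b) hold with $\eta+C/N$ in place of $\eta$ and $\rho^*_{k-3K}$ in place of $\rho_k^*$. The proof is in Appendix C.

## Appendix A. Proof of Theorem 1

We bound the error below by the distance from an isotropic random vector to a union of graphs of linear maps. Concentration of the distance to one subspace is a standard tool (Tao and Vu, 2006). Passing to graphs also replaces unbounded weights by bounded matrices, which can be covered by counting sign patterns.

### A.1 Cited results

A random vector $Z$ has *convex concentration with constant $L$* if
$$P(|f(Z)-\mathbb Ef(Z)|\ge s)\le2e^{-s^2/L^2}$$
for every convex 1-Lipschitz $f$ and every $s>0$. Standard Gaussian vectors and vectors of independent uniform signs (Talagrand, 1996) have this property with an absolute constant. We use three further facts.

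**(F1)** (Adamczak, 2015.) Let $Z$ be centered, with identity covariance and convex concentration with constant $L$. There is $c_L>0$ such that for every matrix $A$ and every $s>0$,
$$P(|Z^\top AZ-\operatorname{tr}A|\ge s)\le2\exp\big(-c_L\min\{s^2/\|A\|_F^2,\ s/\|A\|_{\rm op}\}\big).$$

**(F2)** (Warren, 1968; Goldberg and Jerrum, 1995.) A family of $p\ge l$ real polynomials of degree at most $b$ in $l$ variables realizes at most $(8ebp/l)^l$ sign vectors in $\{-,0,+\}^p$.

**(F3)** (Rio, 2009.) Independent centered variables $X_i$ with total variance 1 can be coupled with a standard Gaussian $g$ so that $\mathbb E(\sum X_i-g)^2\le C\sum\mathbb EX_i^4$.

### A.2 Distance to a family of graphs

Let $B_1,\dots,B_l$ be $d\times D$ matrices, with $l\le m:=D+d$, and put $B_\lambda=\sum_h\lambda_hB_h$. For $z=(\xi,\zeta)\in\mathbb R^D\times\mathbb R^d$ define
$$\Phi(z)^2=\inf_{\lambda\in\mathbb R^l,\ \xi'\in\mathbb R^D}\ \|\zeta-B_\lambda\xi'\|^2+2\|\xi-\xi'\|^2 .$$
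This is a distance to a fixed set in a weighted Euclidean norm, so $\Phi$ is $\sqrt2$-Lipschitz. Taking $\xi'=\xi$ gives
$$\Phi(z)\le\inf_\lambda\|\zeta-B_\lambda\xi\|\le\|\zeta\|.\tag{2}$$

**Lemma 1.** *Let $Z=(\xi,\zeta)$ satisfy the hypotheses of (F1), and let $\mathcal E$ be an event of probability at least $m^{-2}$. Then, with $C_L$ depending only on $L$,*
$$\mathbb E[\Phi(Z)^2\mid\mathcal E]\ \ge\ \mathbb E\big[\|\zeta\|^2-\|Z\|^2/m\ \big|\ \mathcal E\big]-C_L\,l\log m .$$

*Proof.* For fixed $B=B_\lambda$, minimizing over $\xi'$ gives
$$(\zeta-B\xi)^\top(I+BB^\top/2)^{-1}(\zeta-B\xi)=\|\zeta\|^2+Z^\top A_\lambda Z ,$$
which defines a symmetric matrix $A_\lambda$. In the singular bases of $B$, the nonzero part of $A_\lambda$ consists of one block
$$\frac1{2+s^2}\begin{pmatrix}2s^2&-2s\\-2s&-s^2\end{pmatrix}$$
for each singular value $s$. The block has trace $s^2/(2+s^2)\in[0,1]$. Its squared Frobenius norm is $s^2(5s^2+8)/(2+s^2)^2$, at most five times its trace. Hence
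$$\|A_\lambda\|_{\rm op}\le3,\qquad\|A_\lambda\|_F^2\le5\operatorname{tr}A_\lambda .$$
Apply (F1) with deviation $\operatorname{tr}A_\lambda+y$. For every $\lambda$ and $y>0$,
$$P(Z^\top A_\lambda Z\le-y)\le2e^{-c_Ly/5}.\tag{3}$$

The entries of $A_\lambda$ lie in $[-3,3]$ and have the form $p_{ij}(\lambda)/p_0(\lambda)$. Here $p_0=\det(I+B_\lambda B_\lambda^\top/2)>0$, and all these polynomials have degree at most $2d$. Consider the polynomials $p_{ij}-\gamma p_0$, where $\gamma$ runs over the grid of spacing $m^{-2}$ in $[-3,3]$. There are at most $7m^4$ of them, so by (F2) they realize at most $m^{Cl}$ sign vectors.

Choose one $\lambda$ for each realized sign vector, and call this set $\mathcal N$. Two parameters with the same signs give matrices that differ by at most $m^{-2}$ in each entry, hence by at most $1/m$ in operator norm. Therefore
$$\Phi(Z)^2\ge\|\zeta\|^2-\|Z\|^2/m-W,\qquad W=\max_{\lambda\in\mathcal N}(-Z^\top A_\lambda Z)_+ .$$
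By (3), $P(W>y\mid\mathcal E)\le2m^{Cl+2}e^{-c_Ly/5}$. Integrating the minimum of this bound and 1 gives $\mathbb E[W\mid\mathcal E]\le C_Ll\log m$. ∎

### A.3 Gaussian approximation of the counts

**Lemma 2.** *Given $S$ and $c^*$, the counts can be coupled with a random scalar $\kappa>0$ and independent standard Gaussians $g_{tc}$ so that*
$$\mathbb E\sum_{t\in S,\,c}\big(\kappa n_{tc}-\mu q_c-\sqrt{\mu q_c}\,g_{tc}\big)^2\le C(\tau+\sqrt N).$$

*Proof.* Let $Y_1,Y_2,\dots$ be independent words, equal to $(t,c)$ with probability $q_c/\tau$ for $t\in S$. Let $n^{(j)}$ count the first $j$ of them. We obtain $n$ from $n^{(N)}$ by resetting the class of at most one token, so $\|n-n^{(N)}\|\le\sqrt2$.

Let $N'$ be an independent Poisson variable of mean $N$. Given $N'=j$,
$$\tfrac jN\,n^{(N)}-n^{(j)}=\sum_i\omega_ie_{Y_i},\qquad\text{with}\quad\sum_i\omega_i=0,\quad\sum_i\omega_i^2=\frac{j|j-N|}N .$$
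The mean squared norm of this vector is thus at most $\mathbb E[N'|N'-N|]/N\le\sqrt{N+1}$. Put $\kappa=\max\{N',1\}/N$. Since $\mathbb E\kappa^2\le C$, and $\|\kappa n\|\le1$ when $N'=0$, we get
$$\mathbb E\|\kappa n-n^{(N')}\|^2\le C\sqrt N .$$

The coordinates of $n^{(N')}$ are independent Poisson variables with means $\mu q_c$. A Poisson variable of mean $b\ge1$ is a sum of $\lfloor b\rfloor$ independent ones with means in $[1,2)$. By (F3), it can be coupled with $b+\sqrt b\,g$ with mean squared error at most $C$. For $b<1$ this is immediate. Couple the $\tau K$ coordinates independently. ∎

### A.4 Completing the proof

We may assume $k\le\tau$, since otherwise the bound is negative for large $C$.

**Step 1 (An isotropic vector).** Form $U\supset S$ by adding $\tau$ uniformly chosen other topics, and set $d=|U|=2\tau$. Condition on $U$ and $c^*$. Then $S$ is a uniform half of $U$. We discard the output coordinates outside $U$, which can only reduce the error.

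Take independent uniform signs $\epsilon_0,(\epsilon_t)_{t\in U}$ and independent standard Gaussians $(g_{tc})$. Define
$$Z=\big(\epsilon_0,(\epsilon_t),(w_{tc})\big),\qquad w_{tc}=(1+\epsilon_t)g_{tc}/\sqrt2 .$$
This vector has dimension $m=1+d+dK$, mean zero and identity covariance.

It also has convex concentration with constant $C$. To see this, let $f$ be convex and 1-Lipschitz. Given the signs, $f(Z)$ is a $\sqrt2$-Lipschitz function of $g$, so it concentrates around $\bar f(\epsilon)=\mathbb E_gf(Z)$. Since $Z$ is affine in $\epsilon$, the function $\bar f$ is convex on real vectors $\epsilon$. By Cauchy–Schwarz it is $\sqrt{1+K/2}$-Lipschitz. Concentration for the signs completes the argument.

Let
$$\mathcal E=\Big\{\epsilon_0=1,\ \sum_{t\in U}\epsilon_t=0\Big\},\qquad\text{so that}\quad P(\mathcal E)\ge\frac1{2(d+1)}\ge m^{-2}.$$
From now on we work conditionally on $\mathcal E$, identify $S=\{t:\epsilon_t=1\}$, and use the coupling of Lemma 2. Let $\hat Z$ have the same signs as $Z$, with
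$$\hat w_{tc}=\mathbf 1\{t\in S\}\sqrt{2/(\mu q_c)}\,(\kappa n_{tc}-\mu q_c).$$
Then
$$\mathbb E[\|\hat Z-Z\|^2\mid\mathcal E]\le C(\tau+\sqrt N)/\mu\le Cd\,\mu^{-1/2}.\tag{4}$$

**Step 2 (Coordinates that linear maps cannot see).** Consider the following linear forms on $\mathbb R^m$, where $\nu=1+2/\mu$:
$$\ell_{tc}=\mu q_c\frac{\epsilon_0+\epsilon_t}2+\sqrt{\frac{\mu q_c}2}\,w_{tc},\qquad \zeta_t=\nu^{-1/2}\Big(\sum_c\sqrt{q_c}\,w_{tc}-\sqrt{2/\mu}\;\epsilon_t\Big).$$
We have $\ell(\hat Z)=\kappa n$. The $d$ forms $\zeta_t$ are orthonormal. They are orthogonal to every $\ell_{t'c}$, because
$$\sqrt{q_c}\sqrt{\mu q_c/2}=\sqrt{2/\mu}\cdot\mu q_c/2 .$$
Complete them to orthonormal coordinates $(\xi,\zeta)$. Then $\ell$ is a linear function of $\xi$ alone.

The target is also linear in $\hat Z$, since $u_t=(\epsilon_0+\epsilon_t)/(2\tau)$. Taking inner products with the forms $\zeta_t$ gives
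$$u=G\hat\xi-\alpha\hat\zeta,\qquad\alpha^2=\frac1{2\tau^2\mu\nu}=\frac1{d(N+2\tau)},$$
for a fixed matrix $G$. Hence, for every $\lambda$,
$$\sum_h\lambda_hV_hn-u=\alpha(\hat\zeta-B\hat\xi),$$
where $B$ lies in the span of the $k+1$ fixed maps $V_1\ell,\dots,V_k\ell,G$. The scalar $\kappa$ is absorbed into the coefficients. Define $\Phi$ using these $k+1$ maps. By (2),
$$\min_\lambda\Big\|u-\sum_h\lambda_hV_hn\Big\|^2\ge\alpha^2\Phi(\hat Z)^2.\tag{5}$$

**Step 3 (The distance is large).** Direct computation gives
$$\mathbb E[\|\zeta\|^2\mid\mathcal E]=\nu^{-1}(2\tau+2d/\mu)=d,\qquad\mathbb E[\|Z\|^2\mid\mathcal E]=m .$$
Orthogonal changes of coordinates preserve the hypotheses of Lemma 1. Together with (2), it yields
$$d-Ck\log\tau\le\mathbb E[\Phi(Z)^2\mid\mathcal E]\le d .$$
The Lipschitz property gives
$$\Phi(\hat Z)^2\ge\Phi(Z)^2-2\sqrt2\,\Phi(Z)\|\hat Z-Z\| .$$
By Cauchy–Schwarz and (4), $\mathbb E[\Phi(\hat Z)^2\mid\mathcal E]\ge d(1-C\delta_k)$. Substitute this into (5), use $2\tau/N\le2\delta_k$, and average over $U$ and $c^*$. This proves the first assertion.

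For the second, the number of masks is fixed and $\sum n_{tc}=N$. Each numerator in (1) is therefore a linear function $V_hn$. Take $\lambda_h$ to be the reciprocal of its denominator. There are finitely many inputs, so the bound passes to pointwise limits. Finally, $R_0\le1/N$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (b)

Give weight 1 to topic $t$ and weight $\varepsilon\to0$ to all other tokens. With value $e_t/\tau$ on topic $t$ and zero elsewhere, this head outputs
$$\mathbf 1\{x_t>0\}\,e_t/\tau .$$
Its error is nonzero only if $t\in S$ is unseen, which has conditional probability at most $e^{-\mu}$. Summed over all topics, the expected squared error is at most $e^{-\mu}/\tau\le2\mu e^{-\mu}R_0$.

Use such heads for $k-1$ topics, and one uniform head to output $x_t$ for the rest. By symmetry, each remaining topic contributes $R_0/T$. ∎

### B.2 Part (a)

Let $B=\lfloor(k-1)/J\rfloor$. If $B<\tau$, then $k\le\tau J$ and the claim follows from $\rho_k^*\le1$. Assume $B\ge\tau$, so that $k\le2BJ$.

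**Step 1 (A function vanishing at small integers).** Put
$$\Pi(s)=\prod_{i=1}^J\frac{s-i}{s+i},\qquad\psi=\frac{\Pi}{\Pi'(1)},\qquad M=J(J+1).$$
For $1\le j\le J$,
$$|\Pi'(j)|=\frac{(j-1)!\,j!\,(J-j)!}{(J+j)!}.$$
The ratio of consecutive terms is $j(j+1)/((J-j)(J+j+1))$, which increases with $j$. So the largest term is at an endpoint. The endpoint values are $1/M$ and $1/(J\binom{2J}J)\le1/M$. Consequently
$$\psi(j)=0,\qquad\psi'(1)=1,\qquad|\psi'(j)|\le1 .$$

Also $|\psi|\le M$ on the closed right half-plane. For real $s\ge0$ we obtain
$$|\psi(s)|\le M|s-j|,\qquad|\psi(s)-\psi'(j)(s-j)|\le2M(s-j)^2.\tag{6}$$
For $|s-j|\le1$ these follow from the maximum principle on the unit disc about $j$, after dividing by $s-j$ and $(s-j)^2$ respectively. For $|s-j|>1$ they follow from $|\psi|\le M$.

**Step 2 (The network).** Partition $[T]$ into $B$ buckets, possibly empty, whose sizes differ by at most one. For a bucket $b$ let $s_b=\tau\sum_{t\in b}x_t$, and define
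$$F_t=x_t\,(1-\psi(s_b))\qquad(t\in b).$$

Consider a head with weight 1 on the topics of $b$, weight $i/(\tau+i)$ on the other topics, and weight tending to 0 on masks. Its attention mass on a topic $t\in b$ is
$$\frac{(\tau+i)\,x_t}{s_b+i}.$$
By partial fractions, $1-\psi(s)$ is a linear combination of $1$ and the functions $1/(s+i)$, $1\le i\le J$. So one uniform head and $J$ heads per bucket compute $F$. Thus $F\in\mathcal F_k$.

**Step 3 (The error).** For $t\notin S$ we have $F_t=0$. Fix $t\in b$, condition on $t\in S$, and let $j=|S\cap b|$. Since $|b|-1\le(T-1)/B$, for every $r\ge1$,
$$\mathbb E\binom{j-1}r\le\frac{(\tau/B)^r}{r!}.\tag{7}$$

Write $y=\tau x_t-1$ and $\Delta=s_b-j$. Given $S$, the binomial moment formulas give
$$\mathbb Ey^2\le\frac1\mu,\qquad\mathbb E\Delta^2\le\frac j\mu,\qquad\mathbb Ey^4\le\frac4{\mu^2},\qquad\mathbb E\Delta^4\le\frac{4j^2}{\mu^2}.$$
The scaled error is
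$$e=\tau F_t-1=y-\psi(s_b)-y\psi(s_b).$$

If $j\le J$, then (6) gives
$$\big|e-(y-\psi'(j)\Delta)\big|\le2M\Delta^2+M|y\Delta| .$$
The right side has mean square at most $CJ^6/\mu^2$. The linear term $y-\psi'(j)\Delta$ vanishes when $j=1$, because then $\Delta=y$. For $j\ge2$ its mean square is at most $2(1+j)/\mu\le6(j-1)/\mu$.

If $j>J$, then $\mathbb E[e^2\mid S]\le CM^2$. This case cannot occur when $J=\tau$. Otherwise $\mu\le e^J$, and (7) gives
$$\mu M^2\,P(j>J)\le\frac{e^JM^2}{J!}\Big(\frac\tau B\Big)^J\le\frac{C\tau}B .$$

Combining the cases, and using (7) with $r=1$,
$$\mu\,\mathbb E[e^2\mid t\in S]\le C\Big(\frac\tau B+\frac{J^6}\mu\Big).$$
Each topic is in $S$ with probability $\tau/T$, and $R_0\ge1/(2N)$. Summing over $t$ therefore bounds $\rho(F)$ by twice the right side. Finally, $1/B\le2J/k$ and $J^6\le C\sqrt\mu$. ∎

## Appendix C. Proofs for Section 4

Write $\|G\|_{L^2}^2=\mathbb E_0\|G\|^2$.

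**Proof of Theorem 3.** Given $S$ and $t^*$, the likelihood ratio of the visible tokens under $P_\beta$ against $P_0$ is
$$\Lambda=\prod_{j}\big(1+\beta(\tau\mathbf 1\{t_j=t^*\}-1)\big).$$
It satisfies
$$\mathbb E_0(\Lambda-1)^2=(1+\beta^2(\tau-1))^N-1\le e^\theta-1 .$$
Let $G$ be any vector-valued function of $S$ and $n$. Under $P_0$ the target is uniform in $S$ and independent of the tokens given $S$, so $\mathbb E_0G_{t^*}^2\le\|G\|_{L^2}^2/\tau$. Cauchy–Schwarz gives
$$|g_\beta(G)|\le\frac{\|G\|_{L^2}\sqrt{e^\theta-1}}{\sqrt\tau\,\beta(1-1/\tau)}=\Gamma\,\frac{\|G\|_{L^2}}{\sqrt{R_0}}.\tag{8}$$
The case $\beta=0$ follows by taking limits. The gain is linear, with $g_\beta(u)=0$ and $g_\beta(x)=1$. Taking $G=F-u$ proves (b).

For (a), note that $(F+x)/2\in\mathcal F_{k+1}$. Theorem 1 and the parallelogram law give
$$\frac{\|F-x\|_{L^2}^2}{R_0}=2\rho(F)+2-4\rho\Big(\frac{F+x}2\Big)\le2\eta+C\delta_k .$$
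Apply (8) to $G=F-x$.

For (c), the derivative of $\Lambda$ at $\beta=0$ is $\tau N(x_{t^*}-u_{t^*})$. Average over $t^*$ and use $\langle u,x-u\rangle=0$ to get
$$g_0(F)=\frac{\mathbb E_0\langle F-u,\,x-u\rangle}{R_0}.$$
It follows that
$$\rho(F)+1+2g_0(F)=4\rho\Big(\frac{F+x}2\Big)\ge4-C\delta_k .$$
Since $\rho(F)\le1+\eta$, this is the upper bound on $1-g_0(F)$. The lower bound follows from $g_0(F)\le\sqrt{\rho(F)}\le(1+\rho(F))/2$ and Theorem 2(b). ∎

**Proof of Proposition 1.** Let $I_t=\mathbf 1\{x_t>0\}/\tau$. By Appendix B.1, $I\in\mathcal F_T$ and $\rho(I)\le2\mu e^{-\mu}$. Put $\omega=e^{-\mu/2}$ and
$$F=(1+\omega)I-\omega x\in\mathcal F_{T+1}.$$
Then $\rho(F)\le8\rho(I)+2\omega^2\le18\mu e^{-\mu}$. On each topic present in a prompt, the output is $(1+\omega)/\tau-\omega x_t$, which strictly decreases with $x_t$. Positive position weights leave $I$ unchanged and replace $x$ by the weighted frequencies. ∎

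**Proof of Proposition 2.** In this proof, implicit constants depend on $a,\beta,r$. Choose $\chi\in\{\pm1\}^T$ with $\sum_t\chi_t=0$, and put $\sigma=\langle\chi,x\rangle$.

For $|\gamma|<1$, a head with weights $1+\gamma\chi_t$ and values $e_t/(1+\gamma\chi_t)$, ignoring masks, outputs $x/(1+\gamma\sigma)$. Take the divided difference in $\gamma$ at $2r+1$ nodes, one of them zero, and let all nodes tend to zero. The limit is $x\sigma^{2r}$. Hence
$$F=x\,\big(1+(a-1)(\sigma/\beta)^{2r}\big)\in\mathcal F_{2r+1}.$$

Under $P_0$, apply Hoeffding's inequality to $\langle\chi,u\rangle$, a mean of $\tau$ draws without replacement, and to $\langle\chi,x-u\rangle$. This gives $\mathbb E_0\sigma^{4r}=O(\tau^{-2r})$. Thus $\|F-x\|_{L^2}^2=O(\tau^{-2r})=o(R_0)$, and $\rho(F)\to1$. By Theorem 1, $F$ is $o(1)$-optimal.

Under $P_\beta$, we have $x_{t^*}\to\beta$ and $\sigma-\beta\chi_{t^*}\to0$ in probability. Bounded convergence gives $\mathbb E_\beta F_{t^*}\to a\beta$, while $\mathbb E_0F_{t^*}=O(1/\tau)$. ∎

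**Proof of Remark 3.** Given $c^*$, the optimal class output takes one value at $c^*$ and another at every other class. The coordinates of $q$ take the corresponding two values $Q>(1-Q)/(K-1)$.

By Hermite interpolation, some function $\phi$ in the span of
$$1,\quad\frac1{z+1},\quad\frac1{z+2},\quad\frac1{z+3}$$
takes the optimal values at these two points and has zero derivative at both. Let $\hat q_c$ be the visible frequency of class $c$. The output $\phi(\hat q_c)$ has mean squared error at most $C\,\mathbb E(\hat q_c-q_c)^4\le C/N^2$.

As in Appendix B.2, three heads per class compute these outputs, with the constant added to the values of any head. So $3K$ heads reduce the excess class loss to $C/N^2$. A network within $\eta R_0$ of the joint optimum therefore has
$$\rho(F)\le\rho^*_{k-3K}+\eta+C/N .$$
The proofs of Theorem 3(a) and (b) use optimality only through such an upper bound on $\rho(F)$. ∎

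## Appendix D. Limitations and Future Work

The threshold is located between $\tau/\log\tau$ and $\min\{T,\ \tau\log(N/\tau)\}$, up to constants. We do not know whether either logarithm is necessary.

Our results concern near-minimizers of the population loss. They do not describe training dynamics or finite corpora, and we report no experiments. The lower bound does not cover positional encodings or a second attention layer.

The positive statement in Theorem 3 is about weak contexts with the pre-training length and masks. It does not prove Claim 1 of Song et al. for trained attention on their stacked prompts. Proposition 2 shows that a guarantee for strong contexts needs more than near-optimal loss, for example a bound on the weights.

Finally, the loss of context gain relies on documents weighting their topics equally, as in the model of Song et al. If pre-training documents had unequal topic weights, frequency differences would carry information and an optimal network would have reason to keep them.
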